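\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\D}{\mathbb D}
\newcommand{\cD}{\overline{\mathbb D}}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title[Rational interpolation at arbitrary complex points]{A Gauss--Lucas theorem\\ for rational interpolation\\ at arbitrary complex points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 41A21; Secondary 30C15, 30E10, 42C05, 65F60}
\keywords{rational interpolation, spurious poles, non-Hermitian orthogonality, Markov's theorem, matrix function, error estimate}

\begin{abstract}
Let $\alpha,\beta>-1$; $\phi$ be analytic and zero-free on the closed unit disc; and $\Real\bigl(t\phi'(t)/\phi(t)\bigr)>-(2n+1+\alpha+\beta)/2$ for $|t|=1$. It is proved that the $n$th polynomial orthogonal on $[-1,1]$ with the complex weight $(1-t)^\alpha(1+t)^\beta\phi(t)$ has degree $n$ and all its zeros lie in the closed unit disc. The constant is sharp. This is derived from a theorem of Gauss--Lucas type, which locates the poles of rational interpolants without any symmetry of the nodes. For Cauchy integrals of a Jacobi weight times a function analytic and zero-free on the closed disc, we obtain an analogue of Markov's theorem, with the exact geometric rate, for arbitrary nodes from a compact set outside the disc. For $z^\gamma$, $0<|\gamma|<1$, the nodes may be anywhere in the open right half-plane. For $e^z$, the interpolants of degree $[n/n]$ converge locally uniformly for all choices of nodes in the discs $|z|\le cn$ if and only if $c\le1$; the critical radius is also found asymptotically for every other sequence of growing degrees. Estimates for functions of a matrix are given.
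\end{abstract}

\maketitle

\section*{Introduction}
Solutions of linear differential equations are expressed through the exponential, the fractional powers and other analytic functions $f$ of a square matrix $A$. In computations, $f$ is often replaced by a rational function $r=u/v$ that interpolates it at points $z_1,\dots,z_N$ near the spectrum of $A$. Ferus, Kurbatov and Kurbatova~\cite{FKK} estimated $f(A)-r(A)$ for arbitrary complex nodes. In their estimate the denominator $v$ is given and is assumed not to vanish at the nodes or on the spectrum. In their experiment~\cite[\S~9]{FKK}, however, $v$ itself comes from interpolation with free poles at 18 complex points. This raises the following questions. Does an interpolant with free poles exist for arbitrary complex nodes? Where are its poles? Is it close to $f$?

For Cauchy integrals of positive measures on a segment and conjugate-symmetric nodes, the answers are given by Markov's theorem and its multipoint version~\cite{GL}. Without positivity or symmetry, $v$ is orthogonal with respect to a complex weight, and spurious poles may appear anywhere~\cite{Stahl}. Complex measures with nearly symmetric nodes were treated in~\cite{BKT,BY1}. Strong asymptotics were obtained in~\cite{BY2,Y1,Y2} for schemes of nodes that possess a symmetric contour. For $e^z$, convergence was proved for bounded real nodes in~\cite{BSW} and for bounded or logarithmically growing complex nodes in~\cite{Wi}. Claeys and Wielonsky~\cite{CW} proved it for complex nodes of modulus $O(n^{1-\varepsilon})$, where $n$ is the degree, and conjectured that their theorem remains true for $|z_j|\le cn$ with $c<c_0=0.66274\ldots$

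In this paper, we propose a principle (Theorem~\ref{t:main}) that holds for each fixed degree and requires of the nodes only that they lie in a disc. It implies that polynomials orthogonal with a complex analytic weight have their zeros in a disc, under a sharp one-sided condition on the weight (Theorem~\ref{t:OP}). The condition allows the argument of the weight to vary by an amount proportional to the degree. This is just what non-symmetric nodes produce.

We give three applications. The first is an analogue of Markov's theorem for densities equal to a Jacobi weight times a function analytic and zero-free on the closed unit disc. The poles stay in the disc under an explicit condition on the moduli of the nodes (Theorem~\ref{t:Cauchy poles}). For nodes from a compact set outside the disc, we find the geometric rate of convergence (Theorem~\ref{t:Markov}). The second concerns $z^\gamma$, $0<|\gamma|<1$, and arbitrary nodes in the open right half-plane (Theorem~\ref{t:power}).

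The third concerns $e^z$. If the nodes lie in the disc $|z|\le\rho$ with $\rho\le(N+1)/2$, then every pole lies within $\rho$ of a pole of the Pad\'e approximant (Theorem~\ref{t:exp poles}). For any sequence of growing degrees, we find asymptotically the largest disc from which the nodes may be taken arbitrarily without loss of convergence (Theorem~\ref{t:radius}). For the degree $[n/n]$ and large $n$, its radius lies between $n+1.40n^{1/3}$ and $n+1.86n^{1/3}$ (Theorem~\ref{t:diag}). In particular, the conjectured absence of poles and convergence of the interpolants hold for $c<c_0$, and convergence persists exactly up to $c=1$. We do not determine the coefficient of $n^{1/3}$. When the nodes and the numerical range of $A$ lie in a disc of radius less than $(N+1)/2$ and $v(A)$ is invertible, we also obtain a two-sided counterpart of the estimate of~\cite{FKK} (Theorem~\ref{t:matrix}).

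Sections~\ref{s:not} and~\ref{s:rat} contain notation and auxiliary facts. In Sections~\ref{s:Rolle}--\ref{s:OP}, we prove the general theorems. Sections~\ref{s:Cauchy}--\ref{s:radius} are devoted to the applications.

\section{Notation and other preliminaries}\label{s:not}
We denote by $\D$ the open unit disc and by $\PP_n$ the space of polynomials of degree at most $n$. A function is called analytic on a closed set if it is analytic in a neighborhood of this set. Zeros are counted with multiplicities. The symbol $\lVert\cdot\rVert$ means the Euclidean norm and the induced matrix norm, $\mathbf1$ is the identity matrix, and $W(A)=\{x^HAx:\lVert x\rVert=1\}$ is the numerical range.

The divided difference $h[z_0,\dots,z_k]$ of an analytic function is symmetric and analytic in its arguments. By the Hermite--Genocchi formula, see~\cite[\S~2]{FKK}, $k!\,h[z_0,\dots,z_k]$ is the mean of $h^{(k)}$ with respect to a probability measure on the convex hull of $z_0,\dots,z_k$, provided $h$ is analytic there.

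\begin{proposition}[{\rm Grace--Walsh--Szeg\H o, \cite[\S~3.4]{RS}}]\label{p:GWS}
Let $\ell$ be a linear functional on $\PP_M$, and let $w$ be a monic polynomial of degree $M$ with all zeros in a closed disc $D$. Then $\ell(w)=\ell\bigl((\cdot-\eta)^M\bigr)$ for some $\eta\in D$.
\end{proposition}

\begin{proposition}[{\rm\cite{vN,OA,CP}}]\label{p:spectral}
Let $h$ be analytic on a set $X\supseteq W(A)$. Then $\lVert h(A)\rVert\le K\sup_X|h|$, where $K=1$ if $X$ is a half-plane, $K=2$ if $X$ is a disc, and $K=1+\sqrt2$ in general.
\end{proposition}

The next proposition is a variant of the classical argument of Schottky and Landau. We fix a universal covering map $\Lambda\colon\D\to\mathbb C\setminus\{\pm2\pi i\}$ with $\Lambda(0)=0$ and set
\[
G(\zeta)=e^{\Lambda(\zeta)}-1=\sum_{m\ge1}G_m\zeta^m,\qquad C=\sum_{m\ge1}2^{1-m}|G_m|.
\]
Thus $C$ is an absolute constant, and $\lVert G(X)\rVert\le C\lVert X\rVert$ for any number or matrix $X$ with $\lVert X\rVert\le1/2$.

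\begin{proposition}\label{p:Schottky}
{\rm(a)} Let $g$ be analytic and zero-free in a convex domain $U\subseteq\mathbb C^m$, and let the set $Z=\{g=1\}$ be nonempty and connected. Then $g=1+G\circ\chi$, where $\chi\colon U\to\D$ is analytic and vanishes on $Z$.

{\rm(b)} If an analytic function $\chi\colon\D^N\to\D$ vanishes whenever $\zeta_1\cdots\zeta_N=0$, then $|\chi(\zeta)|\le|\zeta_1\cdots\zeta_N|$.
\end{proposition}
\begin{proof}
(a) We take the branch of $\log g$ that vanishes at a chosen point of $Z$. Since $Z$ is connected, it vanishes on $Z$. Hence it omits $\pm2\pi i$ and equals $\Lambda\circ\chi$, where $\chi$ vanishes at the chosen point. The set $\Lambda^{-1}(0)$ is discrete, so $\chi=0$ on $Z$.

(b) The Taylor series of $\chi$ is divisible by $\zeta_1\cdots\zeta_N$. It remains to apply the maximum principle to the quotient.
\end{proof}

\section{Rational interpolation}\label{s:rat}
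Let $f$ be analytic and not rational in a convex domain $U$. Let $L,M\ge0$, $N=L+M+1$, and let $z_1,\dots,z_N\in U$ be nodes, not necessarily different. We set $\Omega(z)=\prod_{j}(z-z_j)$. By a \emph{remainder of degree $[L/M]$} we mean a function
\[
E=vf-u,\qquad u\in\PP_L,\quad v\in\PP_M,\quad(u,v)\ne(0,0).
\]
It vanishes at the nodes if and only if
\begin{equation}\label{e:lin}
E[z_1,\dots,z_j]=0,\qquad j=1,\dots,N.
\end{equation}
This system of $N$ linear equations in $N+1$ coefficients always has a nonzero solution. If $v(z_j)\ne0$ for all $j$, in particular if $u$ and $v$ are coprime, then $r=u/v$ interpolates $f$ in the usual sense~\cite[\S~3]{FKK}. In this case we say that the \emph{interpolant} of degree $[L/M]$ exists.

\begin{proposition}\label{p:unique}
Let every remainder of degree $[L/M]$ have at most $N$ zeros in $U$. Then the solution of~\eqref{e:lin} is unique up to a factor, and a nonzero solution can be chosen to depend analytically on $(z_1,\dots,z_N)\in U^N$.
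\end{proposition}
\begin{proof}
Two independent solutions would have a combination with one more zero. So the system has rank $N$, and its signed maximal minors form the required solution.
\end{proof}

\section{A Rolle inequality on the circle}\label{s:Rolle}
For $k=1$, the following proposition is the complex Rolle theorem of~\cite{Vo,KY}. A real Rolle theorem for the corresponding periodic differential operator is known from~\cite{Hoa}. We give a direct proof. It combines trigonometric divided differences~\cite{LW} with the knot insertion argument of spline theory~\cite{LR}.

\begin{proposition}\label{p:Rolle}
Let $k\ge1${\rm;} $h$ be analytic on $\cD${\rm;} $h$ and $h^{(k)}$ have no zeros on the unit circle{\rm;} and $h$ have $Z\ge k$ zeros in $\D$. Then, with $z=e^{i\theta}$,
\begin{equation}\label{e:Rolle}
\int_0^{2\pi}\biggl|\frac{k+1}2+\Real\frac{zh^{(k+1)}(z)}{h^{(k)}(z)}\biggr|\,d\theta\ge\pi(2Z-k+1).
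\end{equation}
\end{proposition}
\begin{proof}
We set $H(\theta)=e^{-i(k-1)\theta/2}h(e^{i\theta})$ and
\[
\Delta(\theta_0,\dots,\theta_k)=(2i)^ke^{i(\theta_0+\dots+\theta_k)/2}\,h[e^{i\theta_0},\dots,e^{i\theta_k}].
\]
The function $\Delta$ is smooth and symmetric on $\mathbb R^{k+1}$. Since $e^{ix}-e^{iy}=2ie^{i(x+y)/2}\sin\frac{x-y}2$, for $\theta_0<\dots<\theta_k<\theta_0+2\pi$ we have
\begin{equation}\label{e:Delta}
\Delta(\theta_0,\dots,\theta_k)=\sum_{j=0}^k\frac{H(\theta_j)}{\prod_{l\ne j}\sin\frac{\theta_j-\theta_l}2}.
\end{equation}
Now let $\theta_0<\dots<\theta_{k+1}<\theta_0+2\pi$ and $\zeta_l=e^{i\theta_l}$. We denote by $h_j$ and $\Delta_j$ the divided difference and the value of $\Delta$ at all these points except the $j$th. The standard identity $(\zeta_{k+1}-\zeta_0)h_j=(\zeta_{k+1}-\zeta_j)h_0+(\zeta_j-\zeta_0)h_{k+1}$ takes the form
\begin{equation}\label{e:insert}
\sin\tfrac{\theta_{k+1}-\theta_0}2\,\Delta_j=\sin\tfrac{\theta_{k+1}-\theta_j}2\,\Delta_0+\sin\tfrac{\theta_j-\theta_0}2\,\Delta_{k+1}.
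\end{equation}
For $1\le j\le k$ the three sines are positive.

We fix $\tau\in\mathbb R$ and set $d=\Real(e^{-i\tau}\Delta)$. A \emph{grid} is a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ such that $t_{j+p}=t_j+2\pi$ for some $p\ge k+1$. To a grid we assign the numbers $c_j=d(t_j,\dots,t_{j+k})$; they satisfy $c_{j+p}=(-1)^{k+1}c_j$. Let $S$ be the number of sign changes of this sequence per period, zero terms being discarded. We make three observations.

First, there is a grid with $S=m$, where $m=2Z-k+1\ge k+1$. Indeed, a continuous argument of $H$ increases by $\pi m$ over a period. Let $t_j$ be the least point at which it equals $\tau+\pi j$. This is a grid with $p=m$. By~\eqref{e:Delta}, all terms of $c_j$ have the sign $(-1)^{j+k}$.

Second, $S$ does not decrease when a point and its $2\pi$-translates are added to a grid. We mark the new objects with primes and define $l(j)$ by $t'_{l(j)}=t_j$. The segment $[t_j,t_{j+k}]$ is shorter than $2\pi$, so it contains at most one new point. By~\eqref{e:insert}, $c_j$ is a nonnegative combination of $c'_{l(j)}$ and $c'_{l(j)+1}$. If $c_j\ne0$, one of these two numbers has the sign of $c_j$. Its index is a nondecreasing function of $j$, because $l(j+1)\ge l(j)+1$. Thus every alternating subsequence of $c$ yields one of $c'$.

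Third, suppose that $g(\theta)=d(\theta,\dots,\theta)$ has only simple zeros, $\nu(\tau)$ of them per period. Then $S\le\nu(\tau)$ for all sufficiently fine grids. Indeed, outside small neighborhoods of the zeros, $c_j$ has the sign of $g(t_j)$. At a zero $\theta$, by symmetry, all partial derivatives of $d$ at $(\theta,\dots,\theta)$ equal $g'(\theta)/(k+1)\ne0$. So $c_j$ is strictly monotone while $t_j$ stays near $\theta$, and changes its sign there at most once.

Consequently, $\nu(\tau)\ge m$ whenever the zeros of $g$ are simple. Let $\psi(\theta)$ be a continuous argument of
\[
\Delta(\theta,\dots,\theta)=\frac{(2i)^k}{k!}e^{i(k+1)\theta/2}h^{(k)}(e^{i\theta}).
\]
The zeros of $g$ are the solutions of $\psi(\theta)\in\tau+\pi/2+\pi\mathbb Z$. By Sard's theorem they are simple for almost all $\tau$. Therefore
\[
\int_0^{2\pi}|\psi'(\theta)|\,d\theta=\int_0^\pi\nu(\tau)\,d\tau\ge\pi m,
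\]
which is~\eqref{e:Rolle}.
\end{proof}

\section{The main theorem}\label{s:main}
In this section, $k\ge1$ and $M\ge0$ are integers; $\phi$ is analytic and zero-free on $\cD$; $h\not\equiv0$ is analytic on $\cD$; and
\[
h^{(k)}=w\phi,\qquad w\in\PP_M.
\]
For $z=e^{i\theta}$ and $|c|\ne1$ we set
\[
a(\theta)=\frac{k+M+1}2+\Real\frac{z\phi'(z)}{\phi(z)},\qquad
P_c(\theta)=\frac{\bigl|1-|c|^2\bigr|}{|z-c|^2}.
\]
The integrals of $a$ and $P_c$ over a period are $\pi(k+M+1)$ and $2\pi$.

\begin{proposition}\label{p:basic}
Let $h$ have $Z\ge k$ zeros in $\cD$. Then $w\ne0$ and
\begin{equation}\label{e:basic}
\int_0^{2\pi}\min(a,Y)\,d\theta\le\pi(k+M-Z),\qquad
Y=\frac{M-\deg w}2+\frac12\sum_{\substack{w(c)=0\\|c|>1}}P_c.
\end{equation}
\end{proposition}
\begin{proof}
If $w=0$, then $h\in\PP_{k-1}$ has fewer than $k$ zeros. So $w\ne0$. We may assume that $h$ and $w$ have no zeros on the circle. Otherwise we apply the result to $h(sz)$ and let $s\downarrow1$; the corresponding functions $a$ and $Y$ converge uniformly.

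The number $\Real\frac z{z-c}$ equals $(1+P_c)/2$ for $|c|<1$ and $(1-P_c)/2$ for $|c|>1$. Hence the integrand in~\eqref{e:Rolle} is $|X-Y|$, where
\[
X=a+\frac12\sum_{w(c)=0,\ |c|<1}P_c\ge a.
\]
The integral of $X+Y$ equals $\pi(k+2M+1)$, and $|X-Y|=X+Y-2\min(X,Y)$. So~\eqref{e:Rolle} gives $\int\min(X,Y)\,d\theta\le\pi(k+M-Z)$.
\end{proof}

\begin{theorem}\label{t:main}
Let
\[
\Real\frac{z\phi'(z)}{\phi(z)}\ge-\frac{k+M+1}2,\qquad|z|=1.
\]
Then $h$ has at most $k+M$ zeros in $\cD$. If it has $k+M$ zeros there, then $\deg w=M$ and all zeros of $w$ lie in $\cD$.
\end{theorem}
\begin{proof}
Let $Z\ge k+M$. Since $a\ge0$ and $Y\ge0$, inequality~\eqref{e:basic} shows that $Z=k+M$ and $\min(a,Y)\equiv0$. But $a\not\equiv0$, and $Y$ is either positive everywhere or identically zero. Hence $Y\equiv0$.
\end{proof}

For $\phi=1$ this is the Gauss--Lucas theorem. For $k=1$ and $M=0$ it is the univalence of convex maps. The case $M=0$ belongs to the theory of prestarlike functions, see~\cite{Ru}.

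\section{Orthogonal polynomials with a complex weight}\label{s:OP}
We fix $\alpha,\beta>-1$ and set $J(t)=(1-t)^\alpha(1+t)^\beta$.

\begin{theorem}\label{t:OP}
Let $n\ge1${\rm;} $\phi$ be analytic and zero-free on $\cD${\rm;} and
\begin{equation}\label{e:cond}
\Real\frac{t\phi'(t)}{\phi(t)}>-\frac{2n+1+\alpha+\beta}2,\qquad|t|=1.
\end{equation}
Then every nonzero $v\in\PP_n$ such that
\begin{equation}\label{e:orth}
\int_{-1}^1v(t)q(t)J(t)\phi(t)\,dt=0,\qquad q\in\PP_{n-1},
\end{equation}
has degree $n$, and all its zeros lie in $\cD$. In particular, $v$ is unique up to a factor.
\end{theorem}
\begin{proof}
First let $\alpha$ and $\beta$ be integers. We set $k=n+\alpha+\beta$ and
\[
h_\pm(z)=\frac1{(k-1)!}\int_{\pm1}^z(z-t)^{k-1}v(t)\phi(t)\,dt.
\]
Then $h_\pm^{(k)}=v\phi$, and $h_\pm$ has a zero of order at least $k$ at $\pm1$. From the identity $2(z-t)=(z+1)(1-t)+(z-1)(1+t)$ we obtain
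\[
h_-(z)-h_+(z)=\sum_{j=0}^{k-1}b_j(z+1)^j(z-1)^{k-1-j},
\]
where $b_j$ is a multiple of $\int_{-1}^1(1-t)^j(1+t)^{k-1-j}v\phi\,dt$. By~\eqref{e:orth}, $b_j=0$ for $\alpha\le j<n+\alpha$. Let $p_-$ be the sum of the terms with $j\ge n+\alpha$, and $p_+$ be the sum of those with $j<\alpha$. The function
\[
h=h_--p_-=h_++p_+
\]
has a zero of order at least $n+\alpha$ at $-1$ and of order at least $n+\beta$ at $1$. Thus it has at least $k+n$ zeros in $\cD$, and $h^{(k)}=v\phi$. It remains to apply Theorem~\ref{t:main} with $M=n$.

In the general case, let $\alpha'=\lceil\alpha\rceil$ and $\beta'=\lceil\beta\rceil$. By the minimum principle and continuity, $\phi$ is zero-free and satisfies the inequality in~\eqref{e:cond} on a disc $|t|\le\lambda_0$ with $\lambda_0>1$. For $0<s<1$ and $|\lambda|<\lambda_0$ we consider the function
\[
\phi(\lambda t)(1-st)^{\alpha-\alpha'}(1+st)^{\beta-\beta'}.
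\]
Since $\Real\frac x{1-x}>-\frac12$ for $|x|<1$, it satisfies~\eqref{e:cond} with $\alpha'$, $\beta'$ in place of $\alpha$, $\beta$. By the integer case, the $n\times n$ Hankel determinant $H(s,\lambda)$ of the moments of the corresponding weight is nonzero.

As $s\to1$, the moments tend to those of $J(t)\phi(\lambda t)$ uniformly in $\lambda$, by dominated convergence. Moreover, $H(1,0)\ne0$ because $J>0$. By Hurwitz's theorem, $H(1,1)\ne0$. Hence the solution of~\eqref{e:orth} has degree $n$. When made monic, it is the limit of the monic solutions for $\lambda=1$, $s<1$, whose zeros lie in $\cD$.
\end{proof}

\begin{remark}\label{r:sharp}
The right-hand side of~\eqref{e:cond} cannot be decreased for any $n$, $\alpha$, $\beta$. Let $\phi(t)=(1-ct)^{-\nu}$, where $|c|<1$ and $\nu=2n+1+\alpha+\beta+\varepsilon$; then $\Real(t\phi'/\phi)>-\nu/2$. The substitution $t=(x+c)/(1+cx)$ and a deformation of the path show that $(1+cx)^nv(t)$ is orthogonal on $[-1,1]$ with the weight $J(x)(1+cx)^\varepsilon$. The latter weight makes sense for $c=i$ as well. At $\varepsilon=0$ we obtain the Jacobi polynomial $p$. Differentiating the orthogonality relations, as in Markov's theorem on the variation of zeros~\cite[\S~6.12]{Sz}, we see that for $c=i$ the derivative of a zero $x_j$ at $\varepsilon=0$ is a positive multiple of
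\[
\int_{-1}^1\frac{\log(1+ix)-\log(1+ix_j)}{x-x_j}\,p(x)^2J(x)\,dx.
\]
Its imaginary part is positive, since $\arctan x$ increases. So for small $\varepsilon>0$ the zeros satisfy $\Imag x>0$, that is, $|t|>1$. The inequality $|t|>1$ persists for $c\in\D$ close to $i$.
\end{remark}

\section{Cauchy integrals}\label{s:Cauchy}
Let $g$ be analytic and zero-free on $\cD$, and let
\[
f(z)=\int_{-1}^1\frac{J(t)g(t)}{z-t}\,dt,\qquad
m_g=-\min_{|t|=1}\Real\frac{tg'(t)}{g(t)}.
\]
For example, $J=g=1$ gives $f(z)=\log\frac{z+1}{z-1}$. We take arbitrary nodes $z_1,\dots,z_{2n}$ in $U=\{|z|>1\}\cup\{\infty\}$ and set $x_j=1/z_j$ and $\omega(t)=\prod_j(1-x_jt)$. To include infinite nodes, we state the interpolation problem of degree $[n-1/n]$ as follows: $(vf-u)/\omega$ is analytic for $|z|>1$ and is $O(z^{-n-1})$ at infinity. For finite nodes this is~\eqref{e:lin}. A nonzero solution exists, and it has $v\ne0$.

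We integrate $q(vf-u)/\omega$, $q\in\PP_{n-1}$, over a circle that separates $\cD$ from the nodes. This shows that $v$ satisfies~\eqref{e:orth} with $\phi=g/\omega$. Cauchy's formula for $v(vf-u)/\omega$ gives the usual representation
\begin{equation}\label{e:error}
f(z)-r(z)=\frac{\omega(z)}{v(z)^2}\int_{-1}^1\frac{v(t)^2J(t)g(t)}{\omega(t)(z-t)}\,dt,\qquad r=\frac uv.
\end{equation}

\begin{theorem}\label{t:Cauchy poles}
Let
\begin{equation}\label{e:Blaschke}
\sum_{j=1}^{2n}\frac{1-|x_j|}{1+|x_j|}>2m_g-1-\alpha-\beta.
\end{equation}
Then $\deg v=n$ and all zeros of $v$ lie in $\cD$. In particular, the interpolant exists and has no poles in $U$.
\end{theorem}
\begin{proof}
For $|t|=1$ we have $\Real\frac{x_jt}{1-x_jt}\ge-\frac12+\frac12\cdot\frac{1-|x_j|}{1+|x_j|}$. Hence $\phi=g/\omega$ satisfies~\eqref{e:cond}.
\end{proof}

If $g$ is allowed to vanish, the poles can be dense in $\mathbb C$ even when all nodes are at infinity~\cite{Stahl}.

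The function $\xi(z)=\log\frac{z+1}{z-1}$ maps $U$ onto the strip $|\Imag\xi|<\pi/2$, and $1/z=\tanh(\xi/2)$. We set
\[
B_n(z)=\prod_{j=1}^{2n}\tanh\frac{\xi(z)-\xi(z_j)}4.
\]
We note that $|\tanh y|<1$ for $|\Imag y|<\pi/4$. So, if $z$ and the nodes lie in a compact set $K\subset U$, then $|B_n(z)|\le q^{2n}$ with $q=q(K)<1$.

\begin{theorem}\label{t:Markov}
Let $K\subset U$ be compact. There exist $c$, $n_0$ and $\vartheta<1$, depending only on $f$ and $K$, such that for $n\ge n_0$ and all $z,z_1,\dots,z_{2n}\in K$ the interpolant exists and
\[
e^{-cn^\vartheta}|B_n(z)|\le\bigl|z\bigl(f(z)-r(z)\bigr)\bigr|\le e^{cn^\vartheta}|B_n(z)|.
\]
In particular, for any nodes from a compact subset of $U$, the interpolants converge to $f$ geometrically on compact subsets of $U$.
\end{theorem}
\begin{proof}
We include the problem in an analytic family that is real for real values of the parameter. Below, $c$ denotes various constants depending only on $f$ and $K$.

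We put $z_0=z$ and choose $s_0>1$ such that $s_0\max_K|\Imag\xi|<\pi/2$. We write $\log g=\ell_1+i\ell_2$, where $\ell_1$ and $\ell_2$ are analytic on $\cD$ and real on $[-1,1]$. For $|s|<s_0$ we replace $g$ by $\exp(\ell_1+s\ell_2)$, and $\xi(z_j)$ by
\[
\xi_j=\Real\xi(z_j)+s\Imag\xi(z_j),\qquad j=0,\dots,2n.
\]
The original problem corresponds to $s=i$. The points $x_j=\tanh(\xi_j/2)$ stay in a fixed compact subset of $\D$, and $m_g$ stays bounded. So~\eqref{e:Blaschke} holds for all $s$ when $n\ge n_0$. The monic denominator $v$ is then analytic in $s$.

For $p\in\PP_n$ we set
\[
p^*(x)=x^np(1/x),\qquad I(p)=\int_{-1}^1\frac{p^2Jg}{\omega\,(1-x_0t)}\,dt.
\]
By~\eqref{e:error}, the ratio $z(f-r)/B_n$ equals
\[
\mathcal E(s)=\frac{I(v)}{v^*(x_0)^2}\prod_{j=1}^{2n}\frac{x_0-x_j}{\tanh\frac{\xi_0-\xi_j}4}
=\frac{I(v)}{v^*(x_0)^2}\prod_{j=1}^{2n}\frac{2\cosh^2\frac{\xi_0-\xi_j}4}{\cosh\frac{\xi_0}2\cosh\frac{\xi_j}2}.
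\]
The zeros of $v$ lie in $\cD$. Hence $|v|\le2^n$ on $[-1,1]$ and $|v^*(x_0)|\ge(1-|x_0|)^n$. Therefore $\mathcal E$ is analytic and $|\mathcal E|\le e^{cn}$.

The function $\mathcal E$ has no zeros. Indeed, with the weight that occurs in $I$, the polynomial $v$ is orthogonal to $(1-x_0t)\PP_{n-1}=\{p\in\PP_n:p^*(x_0)=0\}$. If $I(v)=0$, it would be orthogonal to all of $\PP_n$. But the function $g/(\omega\,(1-x_0t))$ satisfies~\eqref{e:cond} with $n+1$ in place of $n$. So Theorem~\ref{t:OP} would give $\deg v=n+1$.

Now let $s$ be real. We show, by the classical method of Bernstein and Szeg\H o, that $1/c\le\mathcal E(s)\le c$. The weight is positive, so the orthogonality just noted means that $v$ minimizes $I(p)/p^*(x_0)^2$ over real $p\in\PP_n$. We set $\zeta_j=\tanh(\xi_j/4)$, $t=(\zeta+\zeta^{-1})/2$, and
\[
b(\zeta)=\prod_{j=1}^{2n}(1-\zeta_j\zeta),\qquad
\mathcal B(\zeta)=\prod_{j=1}^{2n}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad
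\lambda=\prod_{j=1}^{2n}(1+\zeta_j^2).
\]
Then $\omega(t)=b(\zeta)b(1/\zeta)/\lambda$ and $\mathcal B(\zeta_0)=\prod_j\tanh\frac{\xi_0-\xi_j}4$. The function
\[
F_p(\zeta)=\frac{p(t)^2\mathcal B(\zeta)}{\omega(t)}=\lambda\Bigl(\frac{\zeta^np(t)}{b(\zeta)}\Bigr)^2
\]
is analytic on $\cD$, its modulus on the circle is $p^2/\omega$, and
\[
\mathcal E(s)=\frac{I(v)}{F_v(\zeta_0)}=\min_p\frac{I(p)}{F_p(\zeta_0)}.
\]
For $p(t)=\zeta^{-n}b(\zeta)+\zeta^nb(1/\zeta)$ we have $F_p=\lambda(1+\mathcal B)^2$. Since $|\mathcal B|=1$ on the circle and $|\mathcal B(\zeta_0)|$ is bounded away from $1$, this gives $\mathcal E(s)\le c$.

For the lower bound, let $j(\theta)=J(\cos\theta)|\sin\theta|$ and $d\mu=P_{\zeta_0}\,d\theta/2\pi$. The function $\log j$ is integrable. By the subharmonicity of $\log|F_v|$ and Jensen's inequality,
\[
F_v(\zeta_0)\le\exp\Bigl(-\int\log j\,d\mu\Bigr)\int|F_v|\,j\,d\mu\le c\,I(v).
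\]

Thus $\Psi=\log\mathcal E$ is analytic for $|s|<s_0$, $\Real\Psi\le cn$, and $|\Psi|\le c$ on the real diameter. By the Borel--Carath\'eodory inequality, $|\Psi|\le cn$ for $|s|\le(1+s_0)/2$. The two-constants theorem in the upper half of this disc gives $|\Psi(i)|\le cn^\vartheta$, where $\vartheta<1$ is the harmonic measure of the semicircle at the point $i$.
\end{proof}

\begin{corollary}
Let $W(A)$ and the nodes lie in a compact set $K\subset U$. Then, with the constants of Theorem~\ref{t:Markov}, for $n\ge n_0$
\[
\lVert f(A)-r(A)\rVert\le(1+\sqrt2)\,e^{cn^\vartheta}\max_{z\in W(A)}|B_n(z)|.
\]
\end{corollary}
\begin{proof}
We apply Proposition~\ref{p:spectral} to $f-r$.
\end{proof}

\section{Fractional powers}\label{s:power}
For a power function, no compactness is needed. Let $\Pi=\{\Real z>0\}$.

\begin{theorem}\label{t:power}
Let $\gamma$ be real, $0<|\gamma|<1${\rm;} $z_1,\dots,z_{2n+1}\in\Pi$ be arbitrary{\rm;} and
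\[
B(z)=\prod_{j=1}^{2n+1}\frac{z-z_j}{z+\bar z_j}.
\]
Then the interpolant $r$ of degree $[n/n]$ to $z^\gamma$ exists, and its zeros and poles lie in the open left half-plane. If $W(A)\subset\Pi$ and $\lVert B(A)\rVert\le1/2$, then
\[
\bigl\lVert A^{-\gamma}r(A)-\mathbf1\bigr\rVert\le C\,\lVert B(A)\rVert.
\]
\end{theorem}
\begin{proof}
For $E=vz^\gamma-u$ we have $E^{(n+1)}=(Tv)\,z^{\gamma-n-1}$, where $T$ is the invertible operator on $\PP_n$ given by
\[
Tz^j=(j+\gamma)(j+\gamma-1)\cdots(j+\gamma-n)\,z^j.
\]
Let $D\subset\Pi$ be a closed disc with center $c$. On its boundary $\Real\frac{z-c}z<\frac12$. So $\phi(z)=z^{\gamma-n-1}$ satisfies there
\[
\Real\frac{(z-c)\phi'(z)}{\phi(z)}>-\frac{n+1-\gamma}2\ge-(n+1).
\]
After an affine change of variable, Theorem~\ref{t:main} applies in $D$ with $k=n+1$ and $M=n$. Every finite subset of $\Pi$ lies in such a disc. Hence a remainder has at most $2n+1$ zeros in $\Pi$.

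Let $D$ contain the nodes, and let $E$ vanish at them. Then $Tv$ has degree $n$, and its zeros lie in $D$; we make it monic. We apply Proposition~\ref{p:GWS} to the functional $w\mapsto(T^{-1}w)(z)$. It shows that for each $z$ there is $\eta\in D$ such that $v(z)=\eta^nQ(z/\eta)$, where
\[
Q(z)=T^{-1}(z-1)^n=\mathrm{const}\sum_{j=0}^n\binom{n+\gamma}{n-j}\binom{n-\gamma}jz^j.
\]
The sum equals $(1-z)^nP_n^{(\gamma,-\gamma)}\bigl(\frac{1+z}{1-z}\bigr)$, where $P_n^{(\gamma,-\gamma)}$ is the Jacobi polynomial~\cite[(4.3.2)]{Sz}. So the zeros of $Q$ are negative, and those of $v$ lie in $-\Pi$. The same holds for $u$, because $-z^{-\gamma}E=uz^{-\gamma}-v$.

By Proposition~\ref{p:unique}, $z^{-\gamma}r(z)$ is an analytic function of $(z,z_1,\dots,z_{2n+1})\in\Pi^{2n+2}$. It has no zeros, and it equals $1$ precisely on the connected set $\{\Omega(z)=0\}$. By Proposition~\ref{p:Schottky}(a), it has the form $1+G\circ\chi$. For fixed $z$ we apply Proposition~\ref{p:Schottky}(b) in the variables $\zeta_j=(z_j-z)/(z_j+\bar z)$ and obtain $|\chi|\le|B(z)|$. For fixed nodes, $\chi/B$ is therefore analytic and bounded by $1$ in $\Pi$. By Proposition~\ref{p:spectral}, $\lVert\chi(A)\rVert\le\lVert B(A)\rVert$. Finally, $A^{-\gamma}r(A)-\mathbf1=G(\chi(A))$.
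\end{proof}

\section{The exponential function}\label{s:exp}
From now on $f(z)=e^z$, $L+M\ge1$, and
\[
N=L+M+1,\qquad R=\frac{N+1}2.
\]
We denote by $P/Q$ the Pad\'e approximant of degree $[L/M]$ at the origin, and by $d_{LM}$ the least modulus of a zero of $PQ$.

For $E=ve^z-u$ we have $E^{(L+1)}=we^z$, where $w=(1+\frac d{dz})^{L+1}v$. In a closed disc with center $z_0$ and radius $\rho$, we apply Section~\ref{s:main} to $h(z)=E(z_0+\rho z)$ and $k=L+1$. Then $k+M=N$ and $a(\theta)=R+\rho\cos\theta$. We set
\[
\delta(R,\rho)=\int_0^{2\pi}\max(0,-R-\rho\cos\theta)\,d\theta.
\]

\begin{proposition}\label{p:count}
Let $D$ be a closed disc of radius $\rho$. If $\delta(R,\rho)<\pi$, then a remainder of degree $[L/M]$ has at most $N$ zeros in $D$. If $L,M\ge1$, $\delta(R-1,\rho)<\pi$, and the remainder has $N$ zeros in $D$, then $u$ and $v$ are coprime.
\end{proposition}
\begin{proof}
The left-hand side of~\eqref{e:basic} is at least $-\delta(R,\rho)$. This gives the first statement. If $u(c)=v(c)=0$, then $E/(z-c)$ is a remainder of degree $[L-1/M-1]$ with at least $N-1$ zeros in $D$. The first statement allows only $N-2$.
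\end{proof}

\begin{theorem}\label{t:exp poles}
Let the nodes lie in a closed disc $D$ of radius $\rho\le R$. Then the solution of~\eqref{e:lin} is unique up to a factor{\rm;} $u$ and $v$ are coprime and have degrees $L$ and $M${\rm;} and $E/\Omega$ has no zeros in $D$. Moreover,
\[
\{v=0\}\subseteq\{Q=0\}+D,\qquad\{u=0\}\subseteq\{P=0\}+D.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t:main}, $E$ has exactly $N$ zeros in $D$, which implies uniqueness. By the same theorem, $\deg v=\deg w=M$ and the zeros of $w$ lie in $D$. We make $v$ and $Q$ monic. If all nodes are $0$, then $w=z^M$; so $Q=(1+\frac d{dz})^{-L-1}z^M$. The operator $(1+\frac d{dz})^{-L-1}$ on $\PP_M$ commutes with translations. Hence, by Proposition~\ref{p:GWS}, for each $z$ there is $\eta\in D$ such that $v(z)=Q(z-\eta)$.

The statements about $u$ follow by symmetry, since $-e^zE(-z)=u(-z)e^z-v(-z)$. If $L=0$ or $M=0$, coprimality is clear. Otherwise it follows from Proposition~\ref{p:count}: the integrand in $\delta(R-1,\rho)$ is continuous, does not exceed $1$, and vanishes on a half of the period.
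\end{proof}

\begin{example}
In~\cite[\S~9]{FKK}, the degree is $[9/8]$ and the nodes lie in the rectangle $[-1,0]+[-i\pi,i\pi]$. It is contained in the disc $|z+\frac12|\le3.2$, whereas $R=9.5$. So the interpolant exists for any 18 points of this rectangle, and its poles lie within $3.2$ of the poles of the Pad\'e approximant at the point $-\frac12$.
\end{example}

\begin{theorem}\label{t:exp error}
Let $\varrho=\varrho_{LM}=\min(R,d_{LM})$. If $|z-z_j|<\varrho$ for all $j$ and $|\Omega(z)|\le\varrho^N/2$, then
\begin{equation}\label{e:exp error}
\bigl|e^{-z}r(z)-1\bigr|\le C\,\frac{|\Omega(z)|}{\varrho^N}.
\end{equation}
\end{theorem}
\begin{proof}
The function $e^{-z}r(z+\cdot)$ is the interpolant at the nodes $z_j-z$. So we may assume that $z=0$. We use only the following property of $\varrho$, which holds by Theorem~\ref{t:exp poles}:
\begin{itemize}
\item[$(*)$] a remainder has at most $N$ zeros in the disc $|z|<\varrho$, and if it has $N$ zeros there, then $u(0)v(0)\ne0$.
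\end{itemize}
By $(*)$ and Proposition~\ref{p:unique}, $r(0)$ is an analytic zero-free function of the nodes in the polydisc $(\varrho\D)^N$. It equals $1$ if and only if $E(0)=0$, that is, if and only if $z_1\cdots z_N=0$. Now~\eqref{e:exp error} follows from Proposition~\ref{p:Schottky}.
\end{proof}

The estimate of~\cite[\S~4]{FKK} involves a maximum over the matrices $(1-t)\mu\mathbf1+tA$, where $t\in[0,1]$ and $\mu$ runs over the convex hull of the nodes. For interpolants with free poles, one explicit pair $(t,\mu)$ describes the error from both sides.

\begin{theorem}\label{t:matrix}
Let $W(A)$ and the nodes lie in a closed disc of radius $\rho<R${\rm;} $v$ be monic{\rm;} and $v(A)$ be invertible, which is the case if $2\rho<d_{LM}$. We set
\begin{gather*}
t=\frac{M+1}{N+1},\qquad\mu=\frac1N\sum_{j=1}^Nz_j,\qquad\varepsilon=\frac{18\rho^2}{R-\rho},\\
X=\frac{M!}{N!}\,\Omega(A)[v(A)]^{-1}e^{(1-t)\mu\mathbf1+tA}.
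\end{gather*}
Then for every vector $b$
\[
e^{-\varepsilon}\lVert Xb\rVert\le\bigl\lVert\bigl(e^A-r(A)\bigr)b\bigr\rVert\le e^\varepsilon\lVert Xb\rVert.
\]
\end{theorem}
\begin{proof}
The condition for invertibility follows from Theorem~\ref{t:exp poles}. We may assume that the disc is centered at $0$. By the same theorem, the function
\[
F(z_1,\dots,z_N,z)=\frac{N!}{M!}\,\frac{E(z)}{\Omega(z)}=\frac{N!}{M!}\,E[z_1,\dots,z_N,z]
\]
is analytic and zero-free in $(R\D)^{N+1}$. The zeros of $w$ have modulus at most $R$. So $|w^{(M-j)}(z)|\le M!\,(2R)^j/j!$ for $|z|\le R$. Since $E^{(N)}=e^z(1+\frac d{dz})^Mw$, the Hermite--Genocchi formula gives
\[
|F|\le e^R\sum_{j=0}^M\binom Mj\frac{(2R)^j}{j!}\le2^Me^{3R}\le e^{9R/2}.
\]

If all nodes are $0$, then $E^{(L+1)}=z^Me^z$ and $F=1+tz+O(z^2)$. Further, $F$ is symmetric in the nodes, and a shift of all its arguments by $c$ multiplies it by $e^c$. Hence $\log F=(1-t)\mu+tz+\psi$, where $\psi$ consists of the homogeneous terms of degrees $m\ge2$. We apply Carath\'eodory's inequality on complex lines through the origin. It shows that the term of degree $m$ is at most $9R(\rho/R)^m$ in modulus on $(\rho\cD)^{N+1}$. So $|\psi|\le\varepsilon/2$ there. For fixed nodes, Proposition~\ref{p:spectral} gives $\lVert\psi(A)\rVert\le\varepsilon$. It remains to note that $e^A-r(A)=e^{\psi(A)}X$.
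\end{proof}

\section{The critical radius}\label{s:radius}
In this section we show that the radius $\varrho_{LM}$ is asymptotically the best possible. We need some known facts.

\begin{proposition}[{\rm\cite{BGM,Ol,SV}}]\label{p:known}
{\rm(a)} The remainder $Qe^z-P$ is a nonzero multiple of $z^N\int_0^1x^M(1-x)^Le^{xz}\,dx$.

{\rm(b)} One has $d_{LM}\to\infty$ as $L+M\to\infty$, and $d_{nn}/n\to2c_0=1.3254\ldots$

{\rm(c)} The first positive zero of the Bessel function $J_\nu$ is $\nu+\kappa_1\nu^{1/3}+O(\nu^{-1/3})$, where $\kappa_1=1.8557\ldots$
\end{proposition}
In (b), $c_0$ is the distance from the origin to the curve $|ze^{\sqrt{1+z^2}}|=|1+\sqrt{1+z^2}|$, $|z|\le1$. This curve is the limit set of the zeros of $PQ$ divided by $2n$.

\begin{proposition}\label{p:spurious}
Let $L,M\ge1$, and let the Pad\'e remainder of degree $[L-1/M-1]$ vanish at a point $2\sigma\ne0$. Let $\zeta\in\mathbb C$ and $\varepsilon>0$. Then there are nodes within $\varepsilon$ of the set $\{-\sigma,\sigma,\zeta\}$ for which the interpolant of degree $[L/M]$ exists and has a pole within $\varepsilon$ of $\zeta$.
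\end{proposition}
\begin{proof}
Let $E_0=v_0e^z-u_0$ be the Pad\'e remainder of degree $[L-1/M-1]$ at the point $-\sigma$. The polynomials $u_0$ and $v_0$ are coprime and have full degrees. Moving $\zeta$ slightly, we may assume that $E_0(\zeta)\ne0$. We take the nodes $-\sigma$ (repeated $N-2$ times), $\sigma$ and $\zeta$.

For any solution of~\eqref{e:lin}, the polynomial $vu_0-v_0u=v_0E-vE_0$ has degree at most $N-2$ and at least $N-1$ zeros. So it vanishes identically. Hence $(u,v)$ is $(u_0,v_0)$ times a polynomial from $\PP_1$, which must vanish at $\zeta$. Thus the system has rank $N$ at these nodes, and $v(\zeta)=0$.

The solution formed by the maximal minors is an entire function of the nodes. Its resultant is not identically zero, by Theorem~\ref{t:exp poles}. So there are arbitrarily close nodes for which $u$ and $v$ are coprime. By Hurwitz's theorem, $v$ then has a zero close to $\zeta$.
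\end{proof}

\begin{proposition}\label{p:Kummer}
Let $c>1$, $L,M\ge1$, and let $m=L+M$ be sufficiently large. Then the Pad\'e remainder of degree $[L-1/M-1]$ has a zero with $0<|z|<cm$.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:known}(a), the question concerns the zeros of $y(z)=\int_0^1e^{xz}\,d\nu(x)$, where $\nu$ is the probability measure proportional to $x^{M-1}(1-x)^{L-1}dx$. This function satisfies Kummer's equation $zy''+(m-z)y'=My$.

Suppose that, along a sequence with $m\to\infty$, there are no zeros in $|z|<cm$. Using the symmetry $x\mapsto1-x$, we may assume that $M/m\to\tau\le1/2$. The functions $m^{-1}\log y(m\zeta)$ vanish at $0$ and have real part at most $c$ for $|\zeta|<c$. So a subsequence converges there to an analytic function $\Phi$. By Kummer's equation, $p=\Phi'$ satisfies $\zeta p^2+(1-\zeta)p=\tau$, whence
\[
(2\zeta p+1-\zeta)^2=(1-\zeta)^2+4\tau\zeta.
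\]
If $\tau>0$, the right-hand side has simple zeros on the unit circle, which is impossible. If $\tau=0$, then $p\equiv0$ and $\Phi\equiv0$. But $\nu$ is the law of the $M$th smallest of $m-1$ independent uniform variables, so $\nu([x,1])\ge(1-x)^m$. Hence $\Phi(\zeta)\ge\zeta x+\log(1-x)>0$ for $1<\zeta<c$ and small $x>0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{t:radius}
Let $[L/M]$ run over any sequence of degrees with $L+M\to\infty$. If $0<c<1$, then for every choice of nodes in the discs $|z|\le c\varrho_{LM}$ the interpolants exist and converge to $e^z$ locally uniformly in $\mathbb C$. If $c>1$, then for some choice of nodes in these discs the interpolants exist and have zeros or poles tending to $0$.
\end{theorem}
\begin{proof}
Let $c<c'<1$. Since $\varrho_{LM}\to\infty$, for bounded $z$ and large $N$ we have $|z-z_j|\le c'\varrho_{LM}$. So the right-hand side of~\eqref{e:exp error} is at most $C(c')^N$.

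Let $c>1$. If $d_{LM}\le R$, we put all nodes at $-\zeta$, where $\zeta$ is a zero of $PQ$ of modulus $d_{LM}$. Then the interpolant has a zero or a pole at $0$. If $d_{LM}>R$, then $L,M\ge1$, because $d_{L0}=d_{0L}\le(L!)^{1/L}\le(L+1)/2$. In this case we apply Proposition~\ref{p:Kummer} with a constant from $(1,c)$, and then Proposition~\ref{p:spurious} with $\zeta=0$ and $\varepsilon=1/N$.
\end{proof}

For the diagonal we can say more. We set $\kappa_0=\frac12(3\pi/2)^{2/3}=1.405\ldots$

\begin{theorem}\label{t:diag}
Let $L=M=n$, and let the nodes be taken from the discs $|z|\le n+\kappa n^{1/3}$, where $\kappa\ge0$.

{\rm(a)} If $\kappa<\kappa_0$, then for every choice of nodes the interpolants exist for large $n$ and converge to $e^z$ locally uniformly in $\mathbb C$.

{\rm(b)} If $\kappa>\kappa_1$, then for some choice of nodes the interpolants exist and every point of $\mathbb C$ is a limit point of their poles.
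\end{theorem}
\begin{proof}
(a) Let $\kappa<\kappa'<\kappa_0$ and $\varrho=n+\kappa'n^{1/3}$. For $0<S<\varrho$ we have $\delta(S,\varrho)=2\varrho(\sin\tau-\tau\cos\tau)$, where $\tau=\arccos(S/\varrho)$. For $S=n$ and $S=n+1$ we get $\tau\sim\sqrt{2\kappa'}\,n^{-1/3}$. Hence
\[
\delta(S,\varrho)\to\tfrac23(2\kappa')^{3/2}<\pi.
\]
By Proposition~\ref{p:count}, for large $n$ a remainder has at most $N$ zeros in $|z|\le\varrho$, and the interpolant at any nodes from this disc exists.

Let a remainder have $N$ zeros in this disc. We claim that for large $n$ the polynomial $w$ has degree $n$ and all its zeros lie in $|z|\le1.2\varrho$. Otherwise the function $Y$ in~\eqref{e:basic} is not less than $Y_0$, where $Y_0=\frac12$ or $Y_0=\frac12P_c$ with $|c|>1.2$. In both cases $0<Y_0\le6$ and $\int Y_0\,d\theta=\pi$. The measure of the set where $a(\theta)=n+1+\varrho\cos\theta<6$ tends to $0$. Therefore, uniformly in the nodes,
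\[
\int_0^{2\pi}\min(a,Y)\,d\theta\ge\pi-\delta(n+1,\varrho)-o(1)>0.
\]
This contradicts~\eqref{e:basic}.

As in the proof of Theorem~\ref{t:exp poles}, it follows that the zeros of $uv$ lie within $1.2\varrho$ of the zeros of $PQ$. By Proposition~\ref{p:known}(b), $u(0)v(0)\ne0$ for large $n$. Thus $\varrho$ has property $(*)$, and~\eqref{e:exp error} holds with this $\varrho$. For $|z|\le T$ we have
\[
\frac{|\Omega(z)|}{\varrho^N}\le\Bigl(\frac{n+\kappa n^{1/3}+T}{n+\kappa'n^{1/3}}\Bigr)^{2n+1}\to0.
\]

(b) By Proposition~\ref{p:known}(a) and Poisson's integral for Bessel functions, the Pad\'e remainder of degree $[n-1/n-1]$ vanishes at $2iy_n$, where $y_n$ is the first positive zero of $J_{n-1/2}$. By Proposition~\ref{p:known}(c), $y_n+1<n+\kappa n^{1/3}$ for large $n$. We take a sequence $\zeta_n$ with $|\zeta_n|<n$ for which every point of $\mathbb C$ is a limit point. It remains to apply Proposition~\ref{p:spurious} with $\sigma=iy_n$, $\zeta=\zeta_n$ and $\varepsilon=1/n$. For the finitely many small $n$, we put all nodes at $0$.
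\end{proof}

\begin{corollary}\label{c:CW}
Let $c>0$. The interpolants of degree $[n/n]$ converge to $e^z$ locally uniformly for all choices of nodes in the discs $|z|\le cn$ if and only if $c\le1$. If $c<c_0$, then for large $n$ they have no zeros or poles in these discs.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{t:diag}. For $c<c_0$, by Theorem~\ref{t:exp poles}, the zeros and poles have modulus at least $d_{nn}-cn=(2c_0-c+o(1))n$.
\end{proof}

\begin{remark}
Corollary~\ref{c:CW} proves the parts of the conjecture in~\cite[Remark~1.3]{CW} that concern the zeros, the poles and the convergence of the interpolants. We make no claim about the separate limits of the numerator and the denominator, or about the asymptotic error formula, which are also included in~\cite[Theorem~1.1]{CW}. The same remark states that the Pad\'e approximants at a real point $cn$ diverge for $|c|\ge c_0$. In view of Corollary~\ref{c:CW}, this statement should be read in the scaled variable $z/(2n)$ used in that paper, that is, for the point $2cn$.
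\end{remark}

\end{document}
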